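# THE SEPARATED HAMILTONIAN INCLUSION IN DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of differential inclusions with closed, possibly nonconvex and unbounded values, integrably sub-Lipschitz in the state. The cost is Lipschitz, and a Lipschitz function of the end points is constrained to a closed convex set. The oldest adjoint inclusion, \(-\dot p\in\partial_xH\), differentiates the Hamiltonian in the state alone and is known to be false in general. We show that it becomes a necessary condition for a \(W^{1,1}\)-local minimum when \(H\) is replaced by explicit penalized Hamiltonians and the penalty tends to zero. The same adjoint arc satisfies it with \(H\) itself wherever the maximum is calm, in particular wherever it is sharp. No selections are assumed, and the subdifferential is that of Michel and Penot. The new inclusion implies the partially convexified Euler inclusion and is strictly stronger, even for convex valued piecewise linear data. For strong minima of integrably bounded inclusions there is a version written in terms of \(H\) alone.

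## 1. Introduction

Let \(x_*(\cdot)\) be an optimal trajectory of

\[
\dot x\in F(t,x),\tag{1.1}
\]

and let \(H(t,x,p)=\sup\{p\cdot v: v\in F(t,x)\}\). First order necessary conditions provide an arc \(p(\cdot)\) that satisfies the maximum principle

\[
p(t)\cdot\dot x_*(t)=H(t,x_*(t),p(t))\quad\text{a.e.},\tag{1.2}
\]

a transversality condition, and an adjoint inclusion. The earliest adjoint inclusion, due to Boltyanskii [2], is the one suggested by mechanics and by Pontryagin's principle:

\[
-\dot p\in\partial_xH(t,x_*,p).\tag{1.3}
\]

We call it *separated*, because \(p\) is frozen and a scalar function is differentiated in the state alone. Boltyanskii assumed that \(F\) has smooth local sections. Zhu [26] showed that without assumptions of this kind (1.3) is false, even for convex valued \(F\). This history is told by Ioffe in [11, Section 1].

The general theory took another route. Clarke [6] used the generalized gradient in both variables:

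\[
(-\dot p,\dot x_*)\in\bar\partial H(t,x_*,p).\tag{1.4}
\]

Later work produced the partially convexified Euler and Hamiltonian inclusions, stated with limiting normals and subgradients:

\[
\dot p\in\operatorname{conv}\{w:(w,p)\in N(\operatorname{Graph}F(t,\cdot),(x_*,\dot x_*))\},\tag{1.5}
\]

\[
-\dot p\in\operatorname{conv}\{w:(w,\dot x_*)\in\partial H(t,x_*,p)\}.\tag{1.6}
\]

The joint necessity of (1.2) and (1.5) without convexity was proved by Ioffe [11] and by Vinter and Zheng [25], and under weaker hypotheses in [7, 12]. For (1.6) with convex values see [11, 17, 21]. For Hamiltonian conditions without convexity see [7, 13, 24].

All of (1.4)–(1.6) collect derivatives at values of the adjoint variable near \(p(t)\). This makes their right-hand sides upper semicontinuous, as the proofs require. It also admits subgradients that come from velocities which are never optimal for \(p(t)\) itself.

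A second line of work needs an auxiliary object to be supplied. This is a Lipschitz selection in Kaśkosz and Łojasiewicz [15] and in [26], and a convex cone of tangents in Frankowska [8] and Polovinkin [20]. Ioffe [11] points out that there is no analytic mechanism for finding the selections. One can also obtain (1.3) from (1.4) under extra regularity, for instance when \(\nabla_pH\) exists and is Lipschitz in \(x\) (Cannarsa and Wolenski [4]). To our knowledge, no separated condition has been available for general Lipschitz inclusions.

The purpose of this paper is to give one. Put

\[
H_j(t,x,p)=\sup\Big\{p\cdot v-\frac{|p|}{j}\,|v-\dot x_*(t)|:\ v\in F(t,x)\Big\},\qquad j=1,2,\dots\tag{1.7}
\]

These functions increase to \(H\), and under (1.2) they all equal \(H\) at \((t,x_*(t),p(t))\). Under the hypotheses of Section 2, Theorem 1 provides an adjoint arc such that

\[
\operatorname{dist}\big(-\dot p(t),\,\partial_x^\diamond H_j(t,x_*(t),p(t))\big)\to0\quad(j\to\infty)\quad\text{a.e.}\tag{1.8}
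\]

Here \(\partial_x^\diamond\) is the partial Michel–Penot subdifferential. It is contained in Clarke's partial gradient and reduces to the gradient under mere differentiability. The same arc satisfies (1.3) wherever \(H_j\) approaches \(H\) to first order in \(x\), uniformly in the adjoint variable near \(p(t)\). Theorem 2 is a version for strong minima of integrably bounded inclusions that involves only \(H\). Theorem 3 shows that these conditions strictly sharpen (1.5) and (1.6), respectively.

The obstacle is that \(\partial_x^\diamond H_j\) and \(\partial_x^\diamond H\) need not be upper semicontinuous in \(p\). Consequently (1.3) and (1.8) are not preserved by the usual passages to the limit. The central step, Theorem 4, finds an upper semicontinuous part of these sets that is still large enough to carry a multiplier. It rests on Helly's theorem, which reduces infinitely many nearby values of \(p\) to \(n+1\) of them.

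Section 2 contains the statements and Section 3 the tools. Theorem 4 is proved in Section 4, and Theorems 1 and 2 in Section 5. Section 6 is devoted to comparisons and examples.

## 2. Statements of the main theorems

We write \(B\) for the closed Euclidean unit ball, \(B(x,a)\) for the closed ball of radius \(a\) about \(x\), and \(\rho(x,C)\) for the distance to a set. The space \(W^{1,1}\) of absolutely continuous arcs \([0,1]\to\mathbb R^n\) has the norm \(|x(0)|+\int_0^1|\dot x|\,dt\). The problem is

\[
\text{minimize }\ l(x(0),x(1))\quad\text{s.t.}\quad\dot x\in F(t,x)\ \text{a.e.},\quad g(x(0),x(1))\in K.\tag{P}
\]

We fix an admissible arc \(x_*(\cdot)\) and assume the following.

- **(H₁)** The maps \(l:\mathbb R^{2n}\to\mathbb R\) and \(g:\mathbb R^{2n}\to\mathbb R^d\) are Lipschitz near \((x_*(0),x_*(1))\), and \(K\) is closed and convex.
- **(H₂)** \(F\) has closed values, and its graph is measurable for the product of the Lebesgue σ-algebra in \(t\) and the Borel σ-algebra in the other variables.
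- **(H₃)** There are \(r>0\), \(\beta\ge0\) and a summable \(k\ge0\) such that, for a.e. \(t\), all \(a\ge0\) and all \(x,x'\in B(x_*(t),r)\),
\[
F(t,x)\cap B(\dot x_*(t),a)\subset F(t,x')+(k(t)+\beta a)|x-x'|B.
\]

Hypothesis (H₃) is the integrable sub-Lipschitz condition of [16], which is also used in [11, Theorem 1]. One further hypothesis is optional.

- **(H₄)** There is a summable \(R>0\) such that \(F(t,x)\subset B(\dot x_*(t),R(t))\) for a.e. \(t\) and all \(x\in B(x_*(t),r)\).

A *multiplier* is a triple \((\lambda,\mu,p(\cdot))\) with

\[
\lambda\ge0,\quad\mu\in N\big(K,g(x_*(0),x_*(1))\big),\quad\lambda+|\mu|>0,\quad p(\cdot)\in W^{1,1},
\]

which satisfies (1.2) and

\[
(p(0),-p(1))\in\partial^\diamond(\lambda l+\mu\cdot g)(x_*(0),x_*(1)).\tag{2.1}
\]

Let \(\mathcal N(t)\) be the closed convex cone of those \(p\) for which \(H(t,x_*(t),p)=p\cdot\dot x_*(t)\), and let \(\mathcal N_1(t)\) be the set of its unit vectors. For \(q\in\mathcal N_1(t)\) put

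\[
\Delta_j(t,q)=\limsup_{x\to x_*(t)}\frac{H(t,x,q)-H_j(t,x,q)}{|x-x_*(t)|}.
\]

A vector \(p\in\mathcal N_1(t)\) is *calm at \(t\)* if \(\Delta_j(t,\cdot)\to0\) uniformly on some neighborhood of \(p\) in \(\mathcal N_1(t)\). Nonnegative multiples of calm vectors, and the zero vector, are also called calm.

**Theorem 1.** *Assume (H₁)–(H₃), and let \(x_*(\cdot)\) be a local minimum in (P) for the \(W^{1,1}\)-norm. Then there is a multiplier which satisfies (1.8) and also*

\[
-\dot p(t)\in\partial_x^\diamond H(t,x_*(t),p(t))\quad\text{for a.e. }t\text{ at which }p(t)\text{ is calm.}\tag{2.2}
\]

At those calm times at which \(H(t,\cdot,p(t))\) is differentiable at \(x_*(t)\), the inclusion (2.2) is Hamilton's equation \(-\dot p=\nabla_xH\). Without calmness this equation can fail, even if \(H\) is differentiable in \((x,p)\) at every point of the extremal (Section 6.4).

**Proposition 1.** *Assume (H₃). For a.e. \(t\), each of the following implies that \(p\in\mathcal N_1(t)\) is calm.*

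(i) *The maximum is sharp, that is, \(p\in\operatorname{int}\mathcal N(t)\).*

(ii) *There is an \(M\) such that, for \(q\in\mathcal N_1(t)\) near \(p\) and \(x\) near \(x_*(t)\), the supremum defining \(H(t,x,q)\) is attained within \(M|x-x_*(t)|\) of \(\dot x_*(t)\).*

(iii) *\(F(t,\cdot)\) has a selection which equals \(\dot x_*(t)\) at \(x_*(t)\) and is differentiable there, and \(H(t,\cdot,q)\) is differentiable at \(x_*(t)\) for all \(q\in\mathcal N_1(t)\) near \(p\).*

Case (iii) corresponds to Boltyanskii's assumptions, and case (ii) includes the situation of [4]. Case (i) asks nothing of the dependence on \(x\) beyond (H₃).

Under (H₄), the minimax theorem shows that the functions (1.7) formed for \(\operatorname{conv}F\) are

\[
\bar H_j(t,x,p)=\min_{|q|\le|p|/j}\big(H(t,x,p+q)-q\cdot\dot x_*(t)\big).\tag{2.3}
\]

**Theorem 2.** *Assume (H₁)–(H₄), and let \(x_*(\cdot)\) be a local minimum in (P) for the uniform norm. Then the conclusion of Theorem 1 holds with \(\bar H_j\) in place of \(H_j\), both in (1.8) and in the definition of calmness.*

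**Theorem 3.** *Assume (H₂) and (H₃), and let \(p(\cdot)\in W^{1,1}\) satisfy (1.2).*

(a) *The condition (1.8) implies the Euler inclusion (1.5).*

(b) *Under (H₄), the condition (1.8) with \(\bar H_j\) implies (1.6), and hence (1.4).*

(c) *There is a problem with convex, compact valued, piecewise linear \(F\) and linear end point data, and a nonoptimal arc in it, with the following property. One multiplier satisfies (1.4), (1.5) and (1.6), while no multiplier satisfies (1.8).*

Suppose that \(l\) is \(C^1\) and the end point set is convex, so that \(g\) can be taken to be the identity. Then Theorem 1 strictly strengthens [11, Theorem 1]. For nonsmooth end point data the two results are not comparable, since [11] allows an arbitrary closed end point set and uses limiting transversality conditions. We do not obtain that generality, and we do not treat state constraints.

## 3. The apparatus

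### 3.1. The Michel–Penot subdifferential

We work at the origin; other base points are reached by translation. Let \(\mathcal L_\kappa\) consist of the functions \(f\) that are finite near \(0\), vanish at \(0\), and satisfy

\[
\limsup_{\delta\downarrow0}\delta^{-1}|f(\delta\xi)-f(\delta\eta)|\le\kappa|\xi-\eta|\quad\text{for all }\xi,\eta.
\]

For such an \(f\) put

\[
Df(\eta,\xi)=\liminf_{\delta\downarrow0}\frac{f(\delta(\eta+\xi))-f(\delta\eta)}{\delta},\qquad
f^-(\xi)=Df(0,\xi),\qquad m_f(\xi)=\inf_\eta Df(\eta,\xi).
\]

The function \(m_f\) is positively homogeneous and superadditive, and \(|m_f(\xi)|\le\kappa|\xi|\). The Michel–Penot subdifferential [18] is

\[
\partial^\diamond f=\{w:\ w\cdot\xi\ge m_f(\xi)\ \text{for all }\xi\}.
\]

For its use in multiplier rules see [10, 22]. It is a nonempty compact convex subset of \(\kappa B\), and

\[
m_f(\xi)=\min_{w\in\partial^\diamond f}w\cdot\xi,\qquad
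\rho(w,\partial^\diamond f)=\max_{|\xi|\le1}\big(m_f(\xi)-w\cdot\xi\big).\tag{3.1}
\]

If \(\varphi\) is \(s\)-Lipschitz, the definition gives

\[
\partial^\diamond(f+\varphi)\subset\partial^\diamond f+sB.\tag{3.2}
\]

For Lipschitz \(f\) we have \(\partial^\diamond f\subset\bar\partial f(0)\).

We write \(f\preceq f'\) if \(f(x)\le f'(x)+o(|x|)\), and we put \(\|f\|=\limsup_{x\to0}|f(x)|/|x|\).

### 3.2. Two properties of the subdifferential

The first is a variant of the squeeze theorems of [1, 3].

**Proposition 2.** *Let \(f_1\preceq\dots\preceq f_s\) belong to \(\mathcal L_\kappa\). For every \(\xi\) there is a \(w\in\bigcap_i\partial^\diamond f_i\) with \(w\cdot\xi\le f_s^-(\xi)\).*

*Proof.* For all \(\eta,\zeta\),

\[
f_{i+1}^-(\eta+\zeta)\ge f_{i+1}^-(\eta)+m_{f_{i+1}}(\zeta)\ge f_i^-(\eta)+m_{f_{i+1}}(\zeta).
\]

By induction, \(f_s^-(\sum\xi_i)\ge\sum m_{f_i}(\xi_i)\). Hence the superlinear function

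\[
m(\eta)=\sup\Big\{\sum m_{f_i}(\xi_i):\ \sum\xi_i=\eta\Big\}
\]

is finite, and \(m_{f_i}\le m\le f_s^-\) for every \(i\). Take a linear majorant \(w\) of \(m\) that is exact at \(\xi\). ∎

**Proposition 3.** *Let \(f,f_j\in\mathcal L_\kappa\) and \(\|f_j-f\|\to0\). Then \(\rho(w,\partial^\diamond f_j)\to0\) for every \(w\in\partial^\diamond f\).*

*Proof.* We have \(Df_j(\eta,\xi)\to Df(\eta,\xi)\) for all \(\eta,\xi\). Therefore \(\limsup_j m_{f_j}(\xi)\le m_f(\xi)\le w\cdot\xi\). Since the \(m_{f_j}\) are \(\kappa\)-Lipschitz, this holds uniformly on \(B\). Now apply (3.1). ∎

### 3.3. The penalized Hamiltonians

From now on we replace \(F(t,x)\) by \(F(t,x_*(t)+x)-\dot x_*(t)\), and we translate \(l\) and \(g\) accordingly. Thus **\(x_*\equiv0\)**, and none of the partial subdifferentials changes. By (H₃), \(F(t,\cdot)\) is lower semicontinuous and has closed graph on \(rB\), and

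\[
\rho(0,F(t,x))\le k(t)|x|.\tag{3.3}
\]

Put \(\kappa(t)=2(k(t)+1)\). We suppress \(t\) when it is fixed.

**Proposition 4.** *For a.e. \(t\) and every \(j\) there is a neighborhood of \(x=0\) on which the following hold for all \(p,q\in\mathcal N_1\).*

(a) *The supremum in (1.7) is attained, and every maximizer satisfies \(|v|\le6jk|x|\).*

(b) *\(H_j(\cdot,p)\) is \(\kappa\)-Lipschitz and vanishes at \(0\).*

(c) *\(|H_j(x,p)-H_j(x,q)|\le6jk\,|x|\,|p-q|\).*

*Proof.* Each \(v\in F(x)\) lies within \((k+\beta|v|)|x|\) of \(F(0)\), and \(p\) is nonpositive on \(F(0)\). So for \(\beta|x|\le1/(2j)\),

\[
p\cdot v-|v|/j\le k|x|-|v|/(2j).
\]

On the other hand, \(H_j(x,p)\ge-2k|x|\) by (3.3). This proves (a) and shows that \(H_j(0,p)=0\). Part (c) follows from (a). For (b), shrink the neighborhood so that maximizers satisfy \(\beta|v|\le1\), and apply (H₃) to a maximizer. ∎

The functions \(H_j\) are positively homogeneous in \(p\). For \(p\in\mathcal N\) we define

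\[
h(\xi,p)=\sup_j\,H_j(\cdot,p)^-(\xi).\tag{3.4}
\]

If \(p\in\mathcal N_1\) is calm, then \(\|H(\cdot,p)-H_j(\cdot,p)\|\to0\). In that case \(H(\cdot,p)\in\mathcal L_\kappa\) and \(H(\cdot,p)^-=h(\cdot,p)\).

## 4. Freezing the adjoint variable

### 4.1. Statement of the freezing theorem

**Theorem 4.** *Assume (H₂) and (H₃). There are nonempty compact convex sets \(W(t,p)\), defined for a.e. \(t\) and all \(p\in\mathcal N(t)\), with the following properties.*

(W₁) *\(W(t,\cdot)\) has closed graph, and \(W(t,p)\subset(\kappa(t)+1)|p|B\). The map \(t\mapsto W(t,p(t))\) is measurable whenever \(p(\cdot)\) is continuous and \(p(t)\in\mathcal N(t)\) a.e.*

(W₂) *\(\min\{w\cdot\xi:w\in W(t,p)\}\le h(t,\xi,p)\) for all \(\xi\).*

(W₃) *If \(p\) is calm, then \(W(t,p)\subset\partial_x^\diamond H(t,0,p)\). Otherwise \(W(t,p)\subset\partial_x^\diamond H_j(t,0,p)+j^{-1}|p|B\) for every \(j\).*

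It suffices to treat unit vectors, and then to extend \(W\) by positive homogeneity with \(W(t,0)=\{0\}\). We fix \(t\) in Sections 4.2 and 4.3.

### 4.2. Construction

The set \(O\) of calm unit vectors is open in \(\mathcal N_1\). Put

\[
\theta(p)=\min\{1,\rho(p,\mathcal N_1\setminus O)\},
\]

with \(\rho(p,\emptyset)=\infty\). We use the *levels* \(j=1,2,\dots,\infty\), with \(H_\infty=H\) and \(1/\infty=0\).

A finite level \(j\) is *available* at \(p\) if \(\theta(p)<1/j\). The level \(\infty\) is available if \(\theta(p)>0\). At least one level is available at each \(p\). Put \(b_j(p)=1/j^2\) for finite \(j\), and \(b_\infty(p)=\theta(p)\). Then

\[
1/i-1/j\ge b_j(p)\quad\text{whenever }i<j\text{ are both available at }p.\tag{4.1}
\]

Let

\[
d_j(p,q)=\|H_j(\cdot,p)-H_j(\cdot,q)\|,
\]

where \(p,q\in\mathcal N_1\) if \(j\) is finite and \(p,q\in O\) if \(j=\infty\). These are continuous pseudometrics. For finite \(j\) this follows from Proposition 4(c). For \(j=\infty\) it follows from calmness and the estimate

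\[
d_\infty(p,q)\le d_j(p,q)+\Delta_j(p)+\Delta_j(q).
\]

Call a pair \((j,q)\) *active* at \(p\) if \(j\) is available at \(p\), \(d_j(p,q)\) is defined, and

\[
(2n+2)\,d_j(p,q)<b_j(p).
\]

Define

\[
C_{j,q}(p)=\partial^\diamond H_j(\cdot,q)+\Big(\frac1j+(2n+1)\,d_j(p,q)\Big)B,
\qquad
W(p)=\bigcap_{(j,q)\text{ active at }p}C_{j,q}(p).\tag{4.2}
\]

For every available \(j\), the pair \((j,p)\) is active at \(p\). This gives (W₃) and the bound in (W₁).

A pair that is active at \(p\) is also active at all nearby points, and the radius in (4.2) is continuous in \(p\). Hence \(W\) has closed graph.

### 4.3. Application of Helly's theorem

Fix \(p\) and \(\xi\). We must show that the compact convex sets

\[
C_{j,q}(p)\cap\{w:\ w\cdot\xi\le h(\xi,p)\},\qquad(j,q)\text{ active at }p,\tag{4.3}
\]

have a common point. This will prove both that \(W(p)\ne\emptyset\) and (W₂). By Helly's theorem it is enough to consider at most \(n+1\) active pairs.

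For each level \(j\) that occurs among them, put \(\varphi_j=H_j(\cdot,p)-j^{-1}|\cdot|\). List the chosen pairs of this level as \((j,q_1),\dots,(j,q_s)\), in such a way that the numbers \(a_i=d_j(p,q_i)\) are nondecreasing. Set

\[
\sigma_i=2(a_1+\dots+a_{i-1})+a_i,\qquad f_i=H_j(\cdot,q_i)-(j^{-1}+\sigma_i)|\cdot|.
\]

Since \(s\le n+1\), we have \(\sigma_i\le(2n+1)a_i\). So (3.2) gives

\[
\partial^\diamond f_i\subset C_{j,q_i}(p).\tag{4.4}
\]

By the definition of \(a_i\),

\[
\varphi_j-(\sigma_i+a_i)|\cdot|\ \preceq\ f_i\ \preceq\ \varphi_j-(\sigma_i-a_i)|\cdot|.
\]

Moreover,

\[
\sigma_1-a_1=0,\qquad\sigma_{i+1}-a_{i+1}=\sigma_i+a_i,\qquad\sigma_s+a_s\le(2n+2)a_s<b_j(p).
\]

It follows that

\[
\varphi_j-b_j(p)|\cdot|\ \preceq\ f_s\preceq\dots\preceq f_1\ \preceq\ \varphi_j.\tag{4.5}
\]

If \(j'<j\) is another level that occurs, then \(H_{j'}\le H_j\) and (4.1) give \(\varphi_{j'}\preceq\varphi_j-b_j(p)|\cdot|\). The chains (4.5) for the different levels therefore join into a single chain. Its top element \(f\) satisfies \(f\preceq H_j(\cdot,p)\) for some available \(j\), so \(f^-(\xi)\le h(\xi,p)\).

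Proposition 2 and (4.4) now provide a point common to the chosen sets (4.3).

### 4.4. Measurability

The function \(\rho(v,F(t,x))\) is measurable in \(t\) and continuous in \((x,v)\) for \(|x|\le r\). Hence \(F\), \(H\) and \(H_j\) are product measurable, and so is the graph of \(\mathcal N_1\).

We use the measurable projection theorem [5, Chapter III] in the following form. The supremum of a product measurable function over the sections of a product measurable set is Lebesgue measurable in \(t\).

Near \(x=0\), the function \(H_j\) is continuous in \(x\) for finite \(j\), and \(H\) is lower semicontinuous in \(x\). So for finite \(j\) the limits that define \(DH_j\), \(d_j\) and \(\Delta_j\) can be taken along rational arguments. These quantities are therefore product measurable.

The set \(O(t)\) is the union of those sets \(U\cap\mathcal N_1(t)\), with \(U\) a rational open ball, on which \(\sup\Delta_j(t,\cdot)\to0\). Its graph is thus product measurable. On this graph \(DH=\lim_jDH_j\) and \(d_\infty=\lim_jd_j\). The infimum defining \(m_f\) and the maximum in (3.1) can also be restricted to rational vectors.

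Now let \(p(t)\in\mathcal N_1(t)\) be a measurable function on a measurable set. By the preceding remarks,

\[
\chi(t,w)=\sup_{(j,q)\text{ active at }p(t)}\rho\big(w,C_{j,q}(t,p(t))\big)
\]

is measurable in \(t\). It is also 1-Lipschitz in \(w\). The map \(W(t,p(t))=\{w:\chi(t,w)=0\}\) has measurable graph and is therefore measurable. This completes the proof of Theorem 4. ∎

## 5. Proofs of Theorems 1 and 2

### 5.1. Reduction to an upper semicontinuous adjoint inclusion

In the case of Theorem 2, we replace \(k\) by \(k+\beta R\) and \(\beta\) by \(0\). Then both \(F\) and \(\operatorname{conv}F\) satisfy (H₂) and (H₃) on \(rB\). We apply Sections 3.3 and 4 to \(\operatorname{conv}F\), so that in this case \(H_j\) stands for \(\bar H_j\). The function \(H\) and the cone \(\mathcal N\) do not change.

**Proposition 5.** *Under the assumptions of Theorem 1 or of Theorem 2, let \(W\) satisfy (W₁) and (W₂). Then there is a multiplier with \(-\dot p(t)\in W(t,p(t))\) a.e.*

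Both theorems follow from this. Take \(W\) from Theorem 4. At calm times, (W₃) gives (2.2), and Proposition 3 then gives (1.8). At the remaining times, (W₃) gives (1.8) directly.

It remains to prove Proposition 5. The argument is in the tradition of fixed point proofs of the maximum principle [22, 23]. The inequality (W₂) is the one that defines a convexificator [14], and adjoint convex processes were used in a similar role in [8].

In the case of Theorem 1, let \(R\) be a sufficiently small positive constant. In the case of Theorem 2, let it be the function in (H₄). Put

\[
\psi(t,v)=\max\{0,|v|-R(t)\}.
\]

In both cases it suffices to show that, if there is no multiplier as required, then there are admissible arcs of smaller cost with \(\max|x|+\int\psi(t,\dot x)\,dt\) arbitrarily small. We assume from now on that there is no such multiplier.

Put

\[
G=\big(l-l(0,0),\,g-g(0,0)\big),\qquad Q=(-\infty,0]\times(K-g(0,0)).
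\]

After composing \(G\) with the projection onto a small ball, we may assume that it is globally \(L\)-Lipschitz. The support function \(s(\nu)\) of \(Q\) is nonnegative and lower semicontinuous. It vanishes exactly at the vectors \(\nu=(\lambda,\mu)\) with \(\lambda\ge0\) and \(\mu\in N(K,g(0,0))\).

Let \(k_1=k+\beta R\) and \(c=(L+2)\exp\int_0^1k_1\,dt\), and put

\[
P=\{p\in W^{1,1}:\ |p(t)|\le c,\ \ |\dot p(t)|\le(c+1)k_1(t)+1\ \text{a.e.}\}.
\]

This set is convex, and it is compact in the uniform norm. Let \(\Lambda=P\times\{\nu:|\nu|=1\}\). Let \(\Lambda_0\) be the closed subset of \(\Lambda\) on which \(s(\nu)=0\) and \(p(t)\in\mathcal N(t)\) a.e.

### 5.2. A continuous field of variations

For \((p,\nu)\in\Lambda_0\) and \(\xi\in W^{1,1}\) put

\[
\Phi(\xi;p,\nu)=\max_{a\in\partial^\diamond(\nu\cdot G)}a\cdot(\xi(0),\xi(1))
+\int_0^1\Big(p\cdot\dot\xi-\min_{w\in W(t,p(t))}w\cdot\xi\Big)dt.
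\]

This function is sublinear in \(\xi\). It is upper semicontinuous in \((p,\nu)\), by (3.2), (W₁) and Fatou's lemma.

By measurable selection, \(\Phi(\cdot\,;p,\nu)\) is the support function of the set of linear functionals

\[
\xi\mapsto a\cdot(\xi(0),\xi(1))+\int_0^1(p\cdot\dot\xi-w\cdot\xi)\,dt,
\]

where \(a\in\partial^\diamond(\nu\cdot G)\) and \(w(\cdot)\) is a measurable selection of \(W(t,p(t))\). The selections form a weakly compact convex subset of \(L^1\). So this set of functionals is convex and weak\* compact.

If \(\Phi(\cdot\,;p,\nu)\ge0\), the set contains the zero functional. Integration by parts then gives \(-\dot p=w\) and \((p(0),-p(1))=a\), contrary to our assumption. Hence for every \((p,\nu)\in\Lambda_0\) there is a \(\xi\) with \(\Phi(\xi;p,\nu)<-3\).

By upper semicontinuity and compactness, there are finitely many \(\xi_i\) and open sets \(U_i\subset P\times B\) covering \(\Lambda_0\) such that \(\Phi(\xi_i;\cdot)<-3\) on \(U_i\cap\Lambda_0\). Choose continuous functions \(\chi_i\ge0\) on \(P\times B\), supported in \(U_i\), with \(\sum\chi_i=1\) on \(\Lambda_0\). Put

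\[
\xi_{p,\nu}=\sum_i\chi_i(p,\nu)\,\xi_i,
\]

with \(\xi_{p,\nu}=0\) if \(\Lambda_0\) is empty. This is a continuous map \(P\times B\to W^{1,1}\), and sublinearity gives

\[
\Phi(\xi_{p,\nu};p,\nu)<-3\quad\text{on }\Lambda_0.\tag{5.1}
\]

### 5.3. Variations of finite size

For \(m=1,2,\dots\) and \(|x|\le r\), let \(\Theta_m(t,x,p)\) be the larger of the two numbers

\[
-(|p|+1)k(t)|x|,\qquad
\sup\Big\{p\cdot v-\tfrac2m\psi(t,v):\ v\in F(t,x),\ |v|\le R(t)+m\Big\}.
\]

It is upper semicontinuous in \((x,p)\). For small \(\delta>0\) and \(\xi=\xi_{p,\nu}\) put

\[
J_m(\delta;p,\nu)=\nu\cdot G(\delta\xi(0),\delta\xi(1))-s(\nu)
+\int_0^1\big(\delta\,p\cdot\dot\xi-\Theta_m(t,\delta\xi,p)\big)dt.
\]

**Lemma 1.** *There is an \(m\) such that \(J_m(\delta;\cdot)<-2\delta\) on \(\Lambda\) for all sufficiently small \(\delta\).*

*Proof.* Suppose not. Then there are \(\delta_m\downarrow0\) and \((p_m,\nu_m)\in\Lambda\) with \(J_m(\delta_m;p_m,\nu_m)\ge-2\delta_m\). Along a subsequence, \((p_m,\nu_m)\to(p,\nu)\), and so \(\xi_{p_m,\nu_m}\to\xi=\xi_{p,\nu}\) in \(W^{1,1}\). Put

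\[
y_m=\delta_m\xi_{p_m,\nu_m},\qquad u_m(t)=\delta_m^{-1}\Theta_m(t,y_m(t),p_m(t)).
\]

The \(u_m\) have a common summable lower bound. The inequality for \(J_m\) therefore shows that \(s(\nu_m)=O(\delta_m)\) and that the integrals \(\int u_m\,dt\) are bounded above. In particular \(s(\nu)=0\).

Suppose that \(p(t)\notin\mathcal N(t)\). Then \(p(t)\cdot v>0\) for some \(v\in F(t,0)\). This \(v\) is a limit of points of \(F(t,y_m(t))\), so \(u_m(t)\to+\infty\). By Fatou's lemma such \(t\) form a null set. Thus \((p,\nu)\in\Lambda_0\).

Now fix \(j\) and a time \(t\) with \(p(t)\in\mathcal N(t)\). Let \(v_m\) be a maximizer in \(H_j(t,y_m(t),p(t))\); if \(p(t)=0\), choose \(v_m\) by (3.3). By Proposition 4, \(|v_m|=O(\delta_m)\). For large \(m\),

\[
\Theta_m(t,y_m(t),p_m(t))\ge p_m(t)\cdot v_m.
\]

In the case of Theorem 1, this holds because \(v_m\in F(t,y_m(t))\) and \(|v_m|\le R\). In the case of Theorem 2, it holds because \(\Theta_m\ge H\) and \(v_m\in\operatorname{conv}F(t,y_m(t))\). In both cases,

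\[
u_m(t)\ge\delta_m^{-1}H_j(t,y_m(t),p(t))-o(1).
\]

Since \(H_j\) is Lipschitz in \(x\) and \(j\) is arbitrary, (3.4) and (W₂) give

\[
\liminf_m u_m(t)\ge h(t,\xi(t),p(t))\ge\min_{w\in W(t,p(t))}w\cdot\xi(t).
\]

The upper Dini derivative of \(\nu\cdot G\) at \(0\) does not exceed the support function of \(\partial^\diamond(\nu\cdot G)\). Fatou's lemma now gives

\[
-2\le\limsup_m\delta_m^{-1}J_m(\delta_m;p_m,\nu_m)\le\Phi(\xi;p,\nu).
\]

This contradicts (5.1). ∎

We fix this \(m\). Choose \(0<r_0\le\min\{r,1/2\}\) with \(2r_0\beta(c+1)\le1/m\), and put

\[
R_1=(1+\beta)(R+m)+k+1.
\]

**Lemma 2.** *If \(x,y\in r_0B\) and \(|p|\le c\), then there is a \(v\in F(t,x)\) with \(|v|<R_1(t)\) and*

\[
p\cdot v-\tfrac1m\psi(t,v)\ge\Theta_m(t,y,p)-(|p|+1)k_1(t)|x-y|.\tag{5.2}
\]

*Proof.* If \(\Theta_m(t,y,p)=-(|p|+1)k|y|\), take \(v\in F(t,x)\) with \(|v|\le k|x|\).

Otherwise the supremum in the definition of \(\Theta_m\) is attained at some \(v'\in F(t,y)\). By (H₃) there is a \(v\in F(t,x)\) with

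\[
|v-v'|\le\big(k_1+\beta\psi(t,v')\big)|x-y|.
\]

Then \(|v|<R_1\), and the left side of (5.2) is at least

\[
p\cdot v'-\tfrac1m\psi(t,v')-(|p|+1)|v-v'|.
\]

It remains to use the inequality \((|p|+1)\beta|x-y|\le1/m\). ∎

### 5.4. Completion of the proof

Take \(\delta\) so small that Lemma 1 applies and all the arcs \(\delta\xi_{p,\nu}\) stay in \(r_0B\). Put

\[
\gamma=\delta/c_1,\qquad c_1=L+2+(c+1)\int_0^1k_1\,dt.
\]

Let \(\Gamma(t,x,y,p)\) be the closure of the set of those \(v\in F(t,x)\) with \(|v|<R_1(t)\) for which the left side of (5.2) is strictly greater than the right side minus \(\gamma\). This set is nonempty by Lemma 2. It is lower semicontinuous in \((x,y,p)\), because \(F(t,\cdot)\) is lower semicontinuous and \(\Theta_m\) is upper semicontinuous.

Let

\[
X=\{x\in W^{1,1}:\ |x(0)|\le1,\ |\dot x|\le R_1\ \text{a.e.}\}
\]

carry the uniform norm. Then \(Z=X\times P\times B\) is convex and compact. We write \(\pi_C\) for the projection onto a closed convex set \(C\). For \(z=(x,p,\nu)\in Z\) put

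\[
y=\delta\xi_{p,\nu},\qquad e=x-y,\qquad u=G(x(0),x(1))+(\delta,0).
\]

Let \(\mathcal V(z)\subset L^1\) be the set of measurable selections of

\[
t\mapsto\Gamma\big(t,\pi_{r_0B}(x(t)),y(t),p(t)\big).
\]

This map is measurable by the projection theorem. So \(\mathcal V(z)\) is nonempty, closed and decomposable, that is, stable under patching along measurable sets. By dominated convergence, \(\mathcal V\) is lower semicontinuous.

Fryszkowski's theorem [9] states that a lower semicontinuous map from a compact metric space into the nonempty closed decomposable subsets of \(L^1([0,1],\mathbb R^n)\) has a continuous selection. Let \(z\mapsto v_z\) be such a selection of \(\mathcal V\).

Put \(\operatorname{sg}(e)=e/\max\{|e|,\gamma\}\), so that \(|\operatorname{sg}(e)|\le1\) and \(\operatorname{sg}(e)\cdot e\ge|e|-\gamma\). Define \(T(z)=(\hat x,\hat p,\hat\nu)\) by

\[
\hat x(t)=y(0)+\int_0^tv_z(\tau)\,d\tau,\qquad\hat\nu=\pi_B(\nu+u-\pi_Qu),
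\]

\[
\dot{\hat p}=\big((|\hat p|+1)k_1+1\big)\operatorname{sg}(e(t)),\qquad\hat p(1)=-L\operatorname{sg}(e(1)).
\]

Gronwall's lemma shows that \(\hat p\in P\) and that \(\hat p\) depends continuously on \(z\). Thus \(T\) maps \(Z\) continuously into itself. By Schauder's theorem it has a fixed point \((x,p,\nu)\).

At the fixed point \(e(0)=0\), so integration by parts gives

\[
\int_0^1p\cdot\dot e\,dt\le-L|e(1)|-\int_0^1\big((|p|+1)k_1+1\big)|e|\,dt+(c_1-1)\gamma.
\]

Since \(|\pi_{r_0B}(x)-y|\le|e|\), the definition of \(\Gamma\) gives

\[
\int_0^1p\cdot\dot x\,dt\ge\int_0^1\Big(\tfrac1m\psi(t,\dot x)+\Theta_m(t,y,p)-(|p|+1)k_1|e|\Big)dt-\gamma.
\]

Combining these inequalities, we obtain

\[
L|e(1)|+\int_0^1\Big(|e|+\tfrac1m\psi(t,\dot x)\Big)dt
\le\int_0^1\big(p\cdot\dot y-\Theta_m(t,y,p)\big)dt+\delta.\tag{5.3}
\]

The right side is \(O(\delta)\), by the lower bound built into \(\Theta_m\). Hence \(\int|x|\,dt\) and \(\int\psi(t,\dot x)\,dt\) tend to zero with \(\delta\). The set \(X\) is equicontinuous and does not depend on \(\delta\), so \(\max|x|\to0\) as well. For small \(\delta\), therefore, neither \(\pi_{r_0B}\) nor the modification of \(G\) has any effect, and \(x\) solves (1.1).

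Suppose that \(u\notin Q\). The equation \(\hat\nu=\nu\) then means that \(\nu\) is the unit vector in the direction of \(u-\pi_Qu\). So \(\nu\cdot u-s(\nu)=\rho(u,Q)>0\). On the other hand, (5.3) and Lemma 1 give

\[
\nu\cdot u-s(\nu)\le\delta+\nu\cdot G(y(0),y(1))+L|e(1)|-s(\nu)\le2\delta+J_m(\delta;p,\nu)<0.
\]

This contradiction shows that \(u\in Q\). Thus \(x\) is admissible and its cost is at most \(l(0,0)-\delta\), which contradicts the minimality of \(x_*\). Proposition 5 is proved, and with it Theorems 1 and 2. ∎

## 6. Comparisons and examples

### 6.1. Calm vectors: proof of Proposition 1

In case (ii) we have \(\Delta_j\le M/j\) near \(p\).

In case (iii), let \(f\) be the selection. The function \(H(\cdot,q)-q\cdot f\) is nonnegative, and at \(0\) it vanishes and is differentiable. It is therefore \(o(|x|)\). Hence \(\Delta_j\le\|f\|/j\) near \(p\).

In case (i), choose \(a>0\) with \(B(p,2a)\subset\mathcal N\). For unit \(q\in B(p,a)\) we have \(q\cdot v\le-a|v|\) on \(F(0)\). By (H₃), for small \(x\) and \(v\in F(x)\),

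\[
q\cdot v\le-a|v|+(1+a)(k+\beta|v|)|x|\le-\tfrac a2|v|+(1+a)k|x|.
\]

Since \(H(x,q)\ge-k|x|\), condition (ii) holds. ∎

### 6.2. The Euler, Hamiltonian and Pontryagin conditions

We prove Theorem 3(a) and (b). Fix \(t\). The case \(p(t)=0\) is trivial, so by homogeneity let \(p=p(t)\) be a unit vector.

Let \(A_j\) be the closure of the set of gradients of \(H_j(\cdot,p)\) at those points of differentiability that lie both in \(j^{-2}B\) and in the interior of the neighborhood from Proposition 4. Then \(A_j\subset\kappa B\), and by the gradient formula for \(\bar\partial\) [6, Theorem 2.5.1],

\[
\partial^\diamond H_j(\cdot,p)\subset\operatorname{conv}A_j.
\]

Let \(a\) be such a gradient at a point \(x\), and let \(v\) be a maximizer there. Then \(|v|\le6k/j\). For \((x',v')\) in the graph of \(F\) we have \(p\cdot v'-|v'|/j\le H_j(x',p)\). Therefore

\[
-a\cdot(x'-x)+p\cdot(v'-v)\le j^{-1}|v'-v|+o(|x'-x|).
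\]

This says that \((-a,p)\) is a \(j^{-1}\)-normal to the graph at \((x,v)\). Limits of \(\varepsilon\)-normals, as \(\varepsilon\to0\) and the base points converge, are limiting normals [19, Section 1.1]. So every cluster point \(a\) of a sequence \(a_j\in A_j\) satisfies

\[
(-a,p)\in N(\operatorname{Graph}F,(0,0)).
\]

By Carathéodory's theorem, (1.8) implies (1.5). This proves (a).

For (b), apply (a) to \(\operatorname{conv}F\). For convex valued Lipschitz inclusions, (1.5) implies (1.6) by the dualization theorem of [11, Theorems 2 and 4]; see also [21]. Finally, (1.6) implies (1.4) because \(\bar\partial H=\operatorname{conv}\partial H\). ∎

Condition (1.8) also contains Pontryagin's adjoint inclusion. Suppose that near \((0,0)\) the graph of \(F(t,\cdot)\) is that of a Lipschitz map \(f(t,\cdot)\). This is the situation to which control systems are reduced in [11, Section 7.1]. By Proposition 4(a), near \(x=0\),

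\[
H_j=p\cdot f-j^{-1}|p|\,|f|.
\]

So (1.8) and (3.2) give \(-\dot p\in\partial_x^\diamond(p\cdot f)(t,0)\).

### 6.3. Example: the separated inclusion is strictly stronger

We prove Theorem 3(c). The state is \((x_1,x_2,y,z)\in\mathbb R^4\), and

\[
F=\Big\{\big(0,\,0,\,\alpha|x_1|,\,\tfrac12x_2-\alpha|x_2|\big):\ 0\le\alpha\le1\Big\}.
\]

We minimize \(-z(1)\) subject to \(y(0)=z(0)=0\). The zero arc is not a local minimum, since a small constant \(x_2>0\) with \(\alpha=0\) lowers the cost.

Here \(\mathcal N=\mathbb R^4\). For \(p=(p_1,p_2,\tau,1)\),

\[
H=\tfrac12x_2+\max\{0,\ \tau|x_1|-|x_2|\}.\tag{6.1}
\]

Let \(\tau>0\). In the regions \(x_1>0\), \(0<\pm x_2<\tau x_1\), the function \(H\) is smooth, with state gradient \((\tau,\tfrac12\mp1,0,0)\). The pair formed by minus this gradient and \(p\) is a Fréchet normal to the graph at the maximizer.

Now let \(x\to0\) and \(\tau\to0\). We find that for \(\bar p=(0,0,0,1)\) the right sides of (1.5) and (1.6) both contain zero. So \(\lambda=1\), \(\mu=(0,1)\), \(p\equiv\bar p\) is a multiplier that satisfies (1.4)–(1.6).

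Suppose that some multiplier satisfies (1.8). By Proposition 4(b), \(|\dot p|\le\kappa|p|\). Transversality gives \(p(1)=(0,0,0,\lambda)\) and \(p_2(0)=0\). We must have \(\lambda>0\), since otherwise \(p\equiv0\) and \(\mu=0\).

As \(H_j\) does not depend on \(y\) or \(z\), the last two components of \(p\) are constantly \(0\) and \(\lambda\). For \(j\ge|p|/\lambda\) the maximum in (1.7) is attained at \(\alpha=0\), so

\[
H_j=\tfrac12\lambda x_2-\frac{|p|}{2j}|x_2|.
\]

Thus (1.8) gives \(-\dot p_2=\lambda/2\). This is incompatible with \(p_2(0)=p_2(1)=0\). ∎

Formula (6.1) also shows why Section 4 is needed. For every \(\tau>0\), the set \(\partial_x^\diamond H\) at the origin contains zero, while for \(\tau=0\) it is the single point \((0,\tfrac12,0,0)\). The upper semicontinuous hull of (1.3) accepts the nonoptimal arc, and (2.2) rejects it.

### 6.4. Example: the penalty cannot be omitted

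The failure of (1.3) is known from [26]. The following example shows that it occurs even where \(H\) is differentiable. For \(|x|\le1/4\) put

\[
L(x,v)=\max\big\{v^2-|x|,\ \sqrt{|x|}\,v+|x|\big\}-\tfrac12x,
\]

\[
F(x,y)=\{(v,u):\ |v|\le1,\ L(x,v)\le u\le3\}.
\]

The second term in the maximum is active only for \(-\sqrt{|x|}\le v\le2\sqrt{|x|}\). Hence \(L\) is Lipschitz in \(x\) with constant \(5/2\), and \(F\) is Lipschitz with compact convex values.

We minimize \(y(1)\) subject to \(x(0)=x(1)=y(0)=0\). The zero arc is optimal, because for every admissible arc

\[
y(1)\ge\int_0^1\sqrt{|x|}\,\dot x\,dt+\int_0^1\big(|x|-\tfrac12x\big)dt\ge0.
\]

The cone \(\mathcal N\) is the ray through \(\bar p=(0,-1)\). So, after normalization, a multiplier satisfying (1.3) would have \(p\equiv\bar p\). The minimum of \(L(x,\cdot)\) is attained at \(v=-\sqrt{|x|}\), and

\[
H(x,y,\bar p)=\tfrac12x.
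\]

Thus (1.3) would read \(0=1/2\), and it fails for every multiplier.

At \(x=0\), \(p=\bar p\) the unique maximizer is the origin, so maximizers at nearby points tend to the origin. Therefore

\[
H(x,y,p)-H(x,y,\bar p)=o(|p-\bar p|)\quad\text{as }(x,p)\to(0,\bar p).
\]

This shows that \(H\) is Fréchet differentiable in all its variables at every point of the extremal.

By Proposition 4(a), the maximizers for \(H_j\) are \(O(|x|)\). It follows that

\[
H_j(x,y,\bar p)=-\big(1+\tfrac1j\big)\big(|x|-\tfrac12x\big)+o(|x|).
\]

The vector \(\bar p\) is not calm. The subdifferential of this function is \((1+\frac1j)[-\tfrac12,\tfrac32]\times\{0\}\). It contains zero, so (1.8) holds, as Theorem 1 requires.
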